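# Complexity of Traveling Salesman Problems with profits on every network topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Profitable Tour Problem (PTP), the Orienteering Problem (OP) and the Prize-Collecting TSP (PCTSP) have been classified on paths, cycles, stars and trees. We extend the classification to every undirected network, with arbitrary nonnegative times and profits. Our lower bounds assume a nonuniform form of the Exponential Time Hypothesis.

Without service times, solving OP or PCTSP exactly on a network $G$ has complexity $N(G)^{\Theta(1)}$, where $N(G)$ counts the connected vertex sets containing the depot. Hence these problems are polynomial on an arbitrary class of networks if and only if $N$ is polynomially bounded on it. On the subdivisions of a fixed graph they are unconditionally equivalent to $r$-SUM, for an explicit $r$. With service times, their complexity is exponential in the number of customers on every network. Finally, PTP and fully polynomial approximation of OP and PCTSP require time $2^{k/\mathrm{polylog}\,k}$ on every network of treewidth $k$. This matches dynamic programming up to the polylogarithmic factor in the exponent.

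*Keywords:* Routing with profits; Complexity dichotomy; Connected sets; Treewidth; Graph minors

## 1. Introduction

In a Traveling Salesman Problem with profits, a vehicle chooses both its customers and its route [13]. Angelelli, Bazgan, Speranza and Tuza [2] studied how the difficulty of this choice depends on the road network. On paths, cycles, stars and trees they found that

- without service times, OP and PCTSP are linear on paths and cycles, but NP-hard on stars;
- with service times, OP and PCTSP are NP-hard on all four topologies;
- PTP is always linear, and OP and PCTSP always have a fully polynomial time approximation scheme (FPTAS).

We identify the network parameters behind these facts. Our lower bounds hold for each individual network, so they apply to all classes of networks, without any closure assumption.

Section 2 proves the lower bounds for solving OP and PCTSP exactly, and Section 3 gives the corresponding algorithms. Section 4 treats PTP and approximation schemes. It uses a theorem on graph minors, which is proved in Section 5.

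### 1.1. Problem definitions

A *network* is a connected undirected graph $G=(V,E)$ with depot $0$ and customers $1,\dots,n$. Its *data* are nonnegative integer traveling times $t_{i,j}$, service times $s_i$ and profits $p_i$. A *tour* is a closed walk from the depot, together with a set of customers on it that are served. Its time is its traveling time plus the service times of these customers, and its profit is the sum of their profits. As in [2]:

- **PTP** maximizes profit minus time;
- **OP** maximizes profit, with time at most $T_{\max}$;
- **PCTSP** minimizes time, with profit at least $P_{\min}$.

We write $N(G)$ for the number of vertex sets that contain the depot and induce a connected subgraph. We write $\log$ for the binary logarithm.

The *complexity of a problem on $G$* is the least size, counting inputs, of a Boolean circuit that computes the optimal value from numbers of $(n+1)^2$ bits. Thus the network may be preprocessed for free. A polynomial algorithm for a class of networks gives polynomial complexity on each of its members. We use the following nonuniform version of the Exponential Time Hypothesis [17].

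**Hypothesis (H).** There is $\delta>0$ such that, for all sufficiently large $\mu$, circuits deciding 3-SAT with $\mu$ clauses have size at least $2^{\delta\mu}$.

### 1.2. Earlier results

Buchin et al. [7] extended the approximation of OP from trees to bounded treewidth. The method of Bodlaender et al. [6] makes such dynamic programs single-exponential in the treewidth. Björklund et al. [5] sped up TSP algorithms by restricting them to connected sets. Our exact algorithm is that idea, and our contribution is the matching lower bound.

Marx [23] proved that treewidth essentially cannot be beaten on any class of graphs for constraint satisfaction with unbounded domains. Chandrasekaran et al. [8] obtained nonuniform bounds for Boolean variables by placing a planar instance in a grid minor; see also Aboulker et al. [1]. The exponent in this approach is at most the side of the grid. For treewidth $k$, the grid theorem of Chekuri and Chuzhoy [10], as improved by Hajiaghayi [15], guarantees a side of about $k^{1/6}$. Complete graphs show that no grid theorem can guarantee more than $\sqrt{k+1}$.

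### 1.3. Our results

Table 1 summarizes the classification.

**Table 1.** Complexity on an arbitrary network $G$ with $n$ customers and treewidth $k$. Lower bounds assume (H).

| Problem | Service times | Lower bound | Upper bound |
|---|---|---|---|
| OP, PCTSP, exact | no | $N(G)^{\Omega(1)}$ | $N(G)^{O(1)}$ |
| OP, PCTSP, exact | yes | $2^{\Omega(n)}$ | $2^{O(n)}$ |
| PTP | no or yes | $2^{k/\log^{O(1)}k}$ | $2^{O(k)}n^{O(1)}$ |
| OP, PCTSP, within $1\pm\varepsilon$ | no or yes | $2^{k/\log^{O(1)}k}$ for $\varepsilon\le k^{-6}$ | $2^{O(k)}(n/\varepsilon)^{O(1)}$ |

The first row gives an exact dichotomy for all classes of networks (Corollary 7). It explains the first observation above, since $N$ is at most quadratic on paths and cycles and exponential on stars.

On the polynomial side we prove a finer statement. Without service times, OP and PCTSP on the subdivisions of a fixed graph are equivalent to $r$-SUM, where $r$ is the number of dead ends plus twice the number of independent cycles (Theorem 8).

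The last two rows do not give an exact dichotomy. They leave open the classes whose treewidth lies between $\log n$ and $\log n\,(\log\log n)^{O(1)}$.

## 2. Hardness of OP and PCTSP

The hardness proofs in [2] place a knapsack instance on a star or on a path. Here we show that every network holds a knapsack instance with $\Omega(\log N(G))$ items.

### 2.1. Networks without service times

**Definition 1.** A *spider* in $G$ consists of a connected set containing the depot, its *body*, and disjoint paths $L_1,\dots,L_q$ outside the body, its *legs*. The first vertex of each leg is adjacent to the body. Let $m(G)$ be the maximum of $\sum_j\lfloor\log(|L_j|+1)\rfloor$ over all spiders, where $|L_j|$ counts vertices.

**Lemma 2** *(Spider Reduction Lemma). Suppose we are given a spider, a list $A_j$ of $|L_j|$ nonnegative integers for each leg, and a target $B$. One instance of* OP*, or of* PCTSP*, on $G$ without service times decides whether $B$ is a sum of at most one number from each list.*

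**Proof.** Sort $A_j$ as $a_1\le a_2\le\cdots$ and put $a_0=0$. The $i$th vertex of $L_j$ gets profit $a_i-a_{i-1}$, and the edge of the spider entering it gets the same number as its time. Edges inside the body get time $0$. All other edges get time $2B+1$, and all other vertices profit $0$.

A tour of time at most $2B$ stays in the spider. If its deepest vertices on the legs correspond to numbers with sum $\sigma$, its profit is at most $\sigma$ and its time at least $2\sigma$. Both bounds can be attained together. So $B$ is such a sum if and only if OP with $T_{\max}=2B$ has value $B$, and if and only if PCTSP with $P_{\min}=B$ has value $2B$. □

**Lemma 3.** *Every network satisfies $2^{m(G)}\le N(G)\le 2^{13m(G)}$.*

**Proof.** Write $m=m(G)$. Adding any initial segments of the legs to the body gives a connected set. This proves the first inequality.

Call the depot and the vertices of degree at least $3$ *junctions*, and let $b$ be their number. A connected graph with $x$ vertices of degree other than $2$ has a spanning tree with at least $(x-2)/4+2$ leaves [3]. The leaves other than the depot are the legs of a spider. Hence $b\le4m$.

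Deleting the junctions leaves disjoint paths, called *threads*, which are attached to junctions only at their ends. At most $b-1$ threads suffice to connect all junctions, and the other threads are then legs. So there are at most $5m$ threads.

Let $S$ be a connected set containing the depot. Let $S_0$ consist of the junctions in $S$ and the threads wholly contained in $S$. There are at most $2^{9m}$ choices for $S_0$. The rest of $S$ consists of pendant paths, so $S_0$ is connected.

Now fix $S_0$. Any other thread $L$ meeting $S$ is adjacent to $S_0$, and $S\cap L$ is the union of an initial and a final segment of $L$. This leaves at most $(|L|+1)^2\le2^{4\lfloor\log(|L|+1)\rfloor}$ possibilities for $S\cap L$. The threads outside $S_0$ and adjacent to it are the legs of a spider with body $S_0$. Thus at most $2^{4m}$ sets $S$ correspond to $S_0$. □

**Theorem 4.** *Assume* (H)*. There is $\gamma>0$ such that* OP *and* PCTSP *without service times have complexity at least $N(G)^\gamma$ on every network $G$.*

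**Proof.** The textbook reduction turns a formula with $\mu$ clauses into a Subset Sum instance with $O(\mu)$ numbers of $O(\mu)$ bits. So Subset Sum with $m=m(G)$ numbers of $O(m)$ bits needs circuits of size $2^{\Omega(m)}$.

Take a spider attaining $m$, and give $\lfloor\log(|L_j|+1)\rfloor$ of the numbers to $L_j$. Let $A_j$ list their nonempty subset sums, padded with zeros. Lemma 2 gives a reduction of size $n^{O(1)}$.

If $Z$ is the complexity on $G$, then $Z+n^{O(1)}\ge2^{\Omega(m)}$. Also $Z>n$, since inputs are counted. Hence $Z\ge2^{\Omega(m)}$, and Lemma 3 applies. □

### 2.2. Networks with service times

With service times, the reduction of [2] for paths works on any network.

**Theorem 5.** *Assume* (H)*. With service times,* OP *and* PCTSP *have complexity $2^{\Omega(n)}$ on every network.*

**Proof.** Given numbers $a_1,\dots,a_n$ and a target $B$, use traveling times $0$ and set $s_i=p_i=a_i$ and $T_{\max}=P_{\min}=B$. Either problem has value $B$ exactly when some subset sums to $B$. □

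## 3. Exact algorithms

### 3.1. General networks

**Theorem 6.** *Up to a factor polynomial in the input length,* OP *and* PCTSP *can be solved in time $N(G)$ without service times, and in time $2^n$ with service times.*

**Proof.** Without service times, a tour may serve every customer it passes. Take as states the pairs $(S,v)$, where $S$ is connected and contains $0$ and $v$. An edge $vu$ leads from $(S,v)$ to $(S\cup\{u\},u)$ in time $t_{v,u}$. The distance from $(\{0\},0)$ to $(S,0)$ is the least time of a tour with vertex set $S$. One shortest path computation therefore solves both problems.

With service times, let $S$ be the set of served customers and make serving a separate transition. □

Since $N(G)>n$, Theorems 4 and 6 give the dichotomy.

**Corollary 7.** *Assume* (H)*, and let $\mathcal G$ be any class of networks. Without service times,* OP *is polynomial on $\mathcal G$ if and only if $N(G)$ is bounded by a polynomial in $n$ on $\mathcal G$. The same holds for* PCTSP*.*

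### 3.2. Networks of a fixed shape

Fix a network $F$. Let $\lambda$ be its number of vertices of degree $1$ other than the depot, and put
$$r=\lambda+2(|E(F)|-|V(F)|+1).$$
The $r$-SUM problem asks whether one number can be chosen from each of $r$ lists so that their sum equals a target. Constants in this subsection depend on $F$.

**Theorem 8.** *On the subdivisions of $F$, each of* OP *and* PCTSP *without service times is equivalent to $r$-SUM, in the following sense.*

(*i*) *$r$-SUM with lists of $n$ numbers of $b$ bits reduces to one instance with $O(n)$ customers and $O(b)$-bit data.*

(*ii*) *The optimal value of an instance with $n$ customers and $b$-bit data is found by $(b+\log n)^{O(1)}$ calls to $r$-SUM, with lists of at most $n+1$ numbers of $O(b+\log n)$ bits.*

*Both reductions take time $n(b+\log n)^{O(1)}$.*

**Proof of (*i*).** Choose a spanning tree of $F$. Subdivide each edge outside it into two legs of $n$ vertices, and turn each of the $\lambda$ dead ends into one such leg. This gives a spider with $r$ legs.

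We may assume that the numbers lie in $[0,M)$ and the target in $[0,rM)$. For each $j$, add $rM2^j$ to all numbers of the $j$th list and to the target. Every solution must now use every list, and Lemma 2 applies.

**Proof of (*ii*).** By binary search, it suffices to decide whether a tour meets given bounds on time and profit. We may assume that no edge is traversed more than twice. A subdivided edge of $F$ is then traversed completely once, completely twice, or only by excursions from its ends.

Enumerate these $3^{|E(F)|}$ patterns. Keep those in which the complete traversals, together with the depot, form a connected multigraph $Q$ with even degrees. It remains to choose an excursion, possibly empty, for each end in $Q$ of each remaining edge.

The number of these ends is the degree of the vertex $v$ obtained by contracting $Q$ in $F$. If the contracted graph has $\beta$ independent cycles, then
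$$\deg v=2\beta+\sum_{u\ne v}(2-\deg u)\le r.$$
So we choose one excursion from each of $r$ lists, adding trivial lists if needed. There is one inequality for time and one for profit. For each edge entered from both ends, a further inequality bounds the total number of vertices in its two excursions, so that they do not overlap. After complementing the profits, each inequality has the form $\sum_{j\le r}a_j\le B$ with $a_j\ge0$, and we may assume $B\ge0$.

We replace inequalities by equalities, following the idea of [25]. Put $D_i=\lfloor B/2^i\rfloor-\sum_j\lfloor a_j/2^i\rfloor$. Then $D_i\ge r$ implies $D_0\ge0$. Moreover $D_i\le2D_{i+1}+1$, and $D_i=0$ for some $i=O(b+\log n)$ and all larger $i$. Considering the last $i$ with $D_i\ge r$, we see that $D_0\ge0$ if and only if $0\le D_0<r$ or $r\le D_i<2r$ for some $i$.

Thus each inequality is a disjunction of $O(b+\log n)$ equalities. For each choice of one equality per inequality, write the equalities in separate blocks of digits. This gives one instance of $r$-SUM. □

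Meeting in the middle now gives time $n^{\lceil r/2\rceil}(b+\log n)^{O(1)}$. The paths and cycles of [2] have $r\le2$. Every shape with $r\ge3$ is at least as hard as 3-SUM.

## 4. Profitable Tour Problem and approximation schemes

### 4.1. Networks of small treewidth

The upper bounds are standard (compare [6,7]), and we record them for comparison.

**Proposition 9.** *On networks of treewidth $k$, with service times,* PTP *can be solved in time $2^{O(k)}$ times a polynomial in the input length.* OP *and* PCTSP *can be approximated within $1\pm\varepsilon$ with a further factor polynomial in $1/\varepsilon$.*

**Proof.** Along a tree decomposition, choose a multiplicity $0$, $1$ or $2$ for each edge and decide which customers to serve. A state records the used vertices of the bag, their degree parities and their partition into components. By [6], $2^{O(k)}$ representative partitions suffice for each value of the other entries. This solves PTP.

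For OP, discard the profits of customers that cannot be served alone. Round profits down to multiples of $\varepsilon\max_ip_i/n$, add the rounded profit to the state, and minimize time.

For PCTSP, test whether the optimum is zero. Otherwise guess $U$ between the optimum and twice the optimum. Round times up to multiples of $\varepsilon U/(6n^2)$, add the rounded time (up to $2U$) to the state, and maximize profit. □

### 4.2. Networks of large treewidth

A *model* of a minor represents its vertices by disjoint connected *branch sets*, and its edges by distinct edges between them.

**Definition 10.** A *drawing* $D$ of a multigraph $H$ is obtained by subdividing edges and identifying the new vertices in pairs. The identified vertices are *crossings*. We form $D[h]$ by replacing every vertex $v$ of $D$ with an $h\times h$ grid. The edges at $v$ are attached, in some order, to the first $\deg v$ vertices of its top row.

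**Theorem 11.** *There is a constant $C$ with the following property. Fix $\Delta\ge4$ and $h\ge\Delta$, and let $G$ have sufficiently large treewidth $k$. Let $H$ be a loopless multigraph with at most $k/\log^Ck$ vertices and degrees between $1$ and $\Delta$. Then $G$ has a minor $D[h]$ with at most $k^5$ vertices and edges, for some drawing $D$ of $H$.*

The proof is in Section 5. To use the theorem, we let each edge of $D$ carry one bit, the parity of the number of its traversals.

A *gadget* is a connected graph with edge times, drawn without crossings in a disc, with *ports* $z_1,\dots,z_r$ in this order on the boundary. A *patch* is a multiset of its edges in which every vertex other than a port has even degree and is connected to a port. The *pattern* of a patch is the vector of port degrees modulo $2$. The next construction adapts the classical use of subtours [14] and forced edges [26].

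**Lemma 12.** *Let $r\ge2$, and let $R\subseteq\{0,1\}^r$ be a nonempty set of vectors of even weight. There is a gadget with $B$ edges of time $1$, and all other edges of time $0$, such that:*

(*i*) *every patch has time at least $B$, with equality only if its pattern is in $R$;*

(*ii*) *every vector in $R$ is the pattern of a connected spanning patch of time $B$.*

**Proof.** Write a vector of even weight as $x_j=y_{j-1}\oplus y_j$, with $y_0=y_r=0$. Describe $R$ by a CNF formula in which all of $y_1,\dots,y_{r-1}$ occur. Draw its incidence graph in a disc, with $y_j$ on the boundary between $z_j$ and $z_{j+1}$.

Remove the crossings with Lichtenstein's crossover formula [22]. The resulting formula $\Phi$ has a plane incidence graph, each component of which contains some $y_j$. Its satisfying assignments restrict exactly to those of the original formula.

We use three connectors, made of edges of time $1$. A *valve* is a path of two edges, a *rod* is a path of three edges, and a *brace* is two parallel rods.

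Replace a clause with $p$ literals by a ring of vertices $a_1,b_1,\dots,a_p,b_p$, connected as follows.

- Join $b_i$ to $a_{i+1}$ by a brace, cyclically.
- Join $a_i$ to $b_i$ by a brace if the $i$th literal is positive, and by a rod if it is negative.
- Inside the ring, place vertices $o,u_1,\dots,u_p$. Join $u_i$ to $o$ by a brace, and to each of $a_i,b_i$ by a valve.

Going around each variable, join the $b$-vertex of each occurrence to the $a$-vertex of the next by an edge of time $0$. For $y_j$, replace the edge facing the boundary by two edges of time $0$ leading to $z_j$ and $z_{j+1}$. The result is a gadget.

In a patch, the edges of a valve or rod have multiplicities of equal parity, and at most one of them is unused. So a rod costs at least $3$, with equality only when each edge is used once. A valve costs at least $2$. At equality, it is either odd and connects its ends, or even and does not. Hence every patch has time at least $B$.

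Suppose that equality holds. By parity at $a_i,u_i,b_i$, all edges of time $0$ belonging to a variable have the same parity. Take this as its truth value. The valves at $u_i$ are then odd exactly when the $i$th literal is true. Since $o$ is connected to a port, some literal of its clause is true. So $\Phi$ is satisfied and the pattern is in $R$.

Conversely, take a satisfying assignment. Use all rods once. Use the edges of true variables once and those of false variables twice. Give the valves of true literals multiplicities $(1,1)$ and the others $(2,0)$. This is the patch required in (*ii*). □

**Theorem 13.** *Assume* (H)*. There is a constant $C'$ such that, on every network of sufficiently large treewidth $k$,* PTP *has complexity at least $2^{k/\log^{C'}k}$. The same bound holds for approximating* OP *or* PCTSP *within $1\pm k^{-6}$. It holds without service times and with data bounded by a polynomial in $k$.*

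**Proof.** We first construct one graph $H$ that serves for all formulas with $\mu$ clauses of three literals. Take a sorting network on $3\mu$ lines with $O(\mu\log^2\mu)$ comparators [4]. Used as switches, the comparators can realize any permutation. Join the $3\mu$ input vertices in a path, and collect the outputs in threes at $\mu$ clause vertices. Finally double every edge. The degrees are at most $8$.

Given a formula, assign its literal occurrences to the inputs so that occurrences of the same variable are consecutive. Put a bit on each edge and impose the following conditions at the vertices.

- The two copies of an edge carry the same bit.
- At an input, its line agrees with the edge to the next input. It also agrees with the edge from the previous input if that input has the same variable.
- Switches forward bits along the permutation that takes each occurrence to its clause.
- At a clause vertex, the three bits satisfy the clause.

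These conditions can be met if and only if the formula is satisfiable. They extend to any drawing $D$ of $H$ by requiring each crossing to forward its two bits. At every vertex of $D$, the allowed vectors form a nonempty set of vectors of even weight.

Only finitely many such sets occur. So, for a suitable constant $h$, each of their gadgets has a model in the $h\times h$ grid with the ports at the first vertices of the top row. Apply Theorem 11 with $\mu=k/\log^{O(1)}k$, and fix a model of $D[h]$ in $G$. It does not depend on the formula. Extend all models so that their branch sets cover their host graphs.

Replacing each grid by the appropriate gadget gives a minor $K$ of $G$. Give time $0$ to the edges of $D$ and to the edges inside branch sets of $K$. Gadget edges keep their times, and all other edges get time $\Lambda=k^6$. Let $B\le k^5$ be the number of edges of time $1$.

A tour of time at most $B$ through all branch sets induces a patch in every gadget. By Lemma 12(*i*), its parities on the edges of $D$ satisfy all conditions. Conversely, given such bits, take the patches of Lemma 12(*ii*). Use each edge of $D$ once if its bit is $1$, and twice otherwise. The result is connected, spanning and has even degrees. It gives a tour of time $B$ through all of $G$.

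Finally choose one customer in each branch set of $D[h]$ that does not contain the depot. Give these $\nu\le k^5$ customers profit $\Lambda$, and the others profit $0$. Satisfiability is equivalent to each of the following statements.

- PTP has value at least $\nu\Lambda-B$.
- OP with $T_{\max}=B$ has value $\nu\Lambda$, rather than at most $(\nu-1)\Lambda$.
- PCTSP with $P_{\min}=\nu\Lambda$ has value $B$, rather than at least $B+1$.

Relative error $k^{-6}$ distinguishes the cases. Only $k^{O(1)}$ data depend on the formula, so the reduction has circuits of size $k^{O(1)}$. By (H), the complexity is at least $2^{\delta\mu}-k^{O(1)}$. □

The proof gives the same bound for the ordinary TSP in the shortest path metrics of $G$.

**Corollary 14.** *On any class of networks of treewidth $O(\log n)$,* PTP *is polynomial and* OP *and* PCTSP *have an FPTAS. Under* (H)*, a class with any one of these three properties has treewidth $O(\log n\,(\log\log n)^{C'})$.*

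## 5. Drawings in networks of large treewidth

In this section we prove Theorem 11. Times and profits play no further role. We apply the grid theorem only inside clusters with polylogarithmic boundary, where its polynomial loss is harmless. The resulting small grids let paths cross one another.

Our choice of clusters by a potential follows Chuzhoy [12]. The use of random splitting followed by the cut-matching game follows Rao and Zhou [28].

### 5.1. Tools and parameters

A *separation* $(A,B)$ of a graph is a pair of sets that cover its vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. We use the following results.

**(T1)** A graph of treewidth $k$ has a minor of maximum degree $3$ with $O(k^4\log^8k)$ vertices and treewidth $k/\log^{O(1)}k$ [9]. A graph of treewidth $k'$ has a set $T$ of $\Omega(k')$ vertices such that at least $\min(|T\cap X|,|T\setminus X|)$ edges leave each vertex set $X$ [16].

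**(T2)** There is a constant $b$ with the following property. Let $g\ge3$ and let $L$ be a vertex set. Suppose that every separation of order at most $g^b$ has a *small* side, containing fewer than $|L|/3$ vertices of $L$. Let $1\le|Y|\le g$, where $Y$ is not contained in the small side of any separation of order less than $|Y|$. Then there is a model of the $g\times g$ grid in which the first $|Y|$ branch sets of the top row each contain one vertex of $Y$.

Indeed, the small sides form a tangle. By [19, Section 14] and [10], it controls a grid of side $3g^2+1$, and [24, 2.1 and 2.2] supplies the roots.

**(T3)** For all positive integers $l,s$, a graph on $M$ vertices has a model of $K_s$ with branch sets of radius $O(l\log M)$, or a set of $O(M/l+ls^2\log M)$ vertices whose deletion leaves components of at most $2M/3$ vertices [27].

**(T4)** Suppose that a flow takes supplies from the vertices to $j$ sinks, and that supply plus inflow, the *load*, is at most $\rho$ at every vertex. Then there are disjoint connected sets, one containing each sink, that cover all vertices of positive supply and each have supply at most $\rho(1+\ln j)$ [11].

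**(T5)** A connected capacitated graph on $M$ vertices has $M^{O(a)}$ cuts of capacity at most $a$ times the minimum, for $a\ge1$ [18].

**(T6)** Let $M$ be even. One can adaptively choose $O(\log^2M)$ bisections of an $M$-element set so that, whichever perfect matchings across them are returned, their union has edge expansion $\Omega(1)$ with positive probability [20]. In such a graph, two independent uniform vertices can be joined by a random path that uses any given edge with probability $O(\log M/M)$ [21].

By (T1), we may assume that $G$ is connected, has maximum degree $3$ and has at most $k^5$ vertices and edges. It has a set $T$ of $k/\log^{O(1)}k$ *terminals* as in (T1), and we take $|T|$ odd. Put
$$\ell=\lceil\log k\rceil,\quad t=\ell^{12},\quad g=t^3,\quad d_0=g^{b+2},\quad d_1=td_0,\quad s=d_1^3,\quad c=s^4.$$
All these numbers are polylogarithmic in $k$. We assume throughout that $k$ is large. In particular $|T|>2c$.

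### 5.2. Clusters and sites

The *degree* $d(S)$ of a vertex set $S$ is its number of boundary edges. We will partition $V$ into *clusters*. For a set $X$ of clusters, $d(X)$ is the degree of their union and $\mathrm{vol}(X)$ is the sum of their degrees. Contracting the clusters gives the *cluster graph*.

**Lemma 15.** *There is a partition into connected clusters $S$, with $|T\cap S|\le d(S)\le c$, having the following properties.*

(*i*) *Every set $X$ of clusters has $d(X)\ge\frac12\min(\mathrm{vol}(X),\mathrm{vol}(\bar X),c)$.*

(*ii*) *Every cluster is of one of two kinds. In a* linked *cluster, any split into two parts with $a$ and $a'$ of its boundary edges cuts at least $\min(a,a')/\ell$ edges. A* clique *cluster $S$ is the union of the branch sets of a model of $K_s$, each incident with at most $d(S)/t$ boundary edges.*

(*iii*) *There is no nonempty set $X$ of clusters of degree less than $d_1$ in which every $Y\subseteq X$ with $\mathrm{vol}(Y)\le c$ sends at least $|Y|/8$ edges to $X\setminus Y$.*

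**Proof.** Consider partitions into sets of degree at most $c$ that each contain fewer than half of the terminals. The partition into singletons is one, and (T1) gives $|T\cap S|\le d(S)$ for all such sets. Choose a partition minimizing $\sum_Sf(d(S))$, where $f(x)=x^{1+\theta}$ and $\theta=1/\log c$.

Suppose that a cluster has a split with $a\le a'$ that cuts $e<a/\ell$ edges. Then $e<\theta a/3$, and both parts are admissible. By convexity,
$$f(a+a')-f(a'+e)\ge(a-e)(1+\theta)(a+e)^\theta>f(a+e),$$
contrary to minimality. So all clusters are linked, and hence connected.

For (*i*), assume by symmetry that $X$ has fewer than half of the terminals. If $d(X)\le c$, its clusters could be merged. Minimality then gives $\mathrm{vol}(X)\le f(d(X))\le2d(X)$.

Call a model of $K_s$ in the cluster graph *short* if it uses only clusters of degree less than $d_1$, with at most $sd_1\ell^4$ clusters in each branch set. Take a maximal disjoint family of short models and merge each into one cluster.

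The volume of a short model lies between $s(s-1)$ and $s^2d_1^2\ell^4\le c$, while the total volume is at least $|T|>2c$. By (*i*), the merged cluster has degree at least $s(s-1)/2\ge t\cdot sd_1^2\ell^4$. It is therefore a clique cluster, of degree greater than $d_1$. It has at most $c$ terminals, so $|T\cap S|\le d(S)$ still holds. Merging does not increase volumes, so (*i*) is preserved.

Suppose that $X$ violates (*iii*). By maximality it contains no short model. Apply (T3) with $l=d_1\ell^2$, recursively, to every component with more than $l^2s^2\ell$ clusters. A clique model cannot arise, because keeping at most $s$ paths from the center of each branch set would make it short.

Each separator is an $O(1/l)$ fraction of its component, and the recursion has depth $O(\ell)$. Thus $O(|X|/(d_1\ell))$ clusters are deleted, and they meet $O(|X|/\ell)$ edges. Each remaining component has volume at most $d_1l^2s^2\ell\le c$. By assumption, these components send at least $(1-o(1))|X|/8$ edges to deleted clusters, a contradiction. □

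A *site* is a cluster of degree $d>d_0$. We divide its boundary edges into at most $t$ nonempty *groups* of at most $4d/t$ edges each.

- In a clique cluster, distribute whole branch sets greedily among $t$ groups.
- In a linked cluster, root a spanning tree at a leaf. Repeatedly cut off a lowest subtree with at least $d/t$ boundary edges, and add the remainder to an adjacent part. Since degrees are at most $3$, this gives connected parts with between $d/t$ and $4d/t$ boundary edges. Each part defines a group.

In a cluster that is not a site, all boundary edges form one group.

A *request* at a site is one boundary edge or a pair of boundary edges.

**Lemma 16.** *Consider a nonempty family of requests at a site $S$, no two of which use the same group. Then $G[S]$ contains a model of the $(g-1)\times(g-1)$ grid and some paths, all disjoint, with the following property. Each request either is a pair joined by one of the paths, or has its edges ending in branch sets of the top row. No branch set receives two of these edges.*

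**Proof.** There are at most $2t$ requested edges. In a clique cluster, a pair ending in one branch set is joined inside it. The branch sets of the other requested edges are completed to a grid by unused ones, which is possible since $s\ge g^2+2t$.

Now let $S$ be linked, of degree $d$. Form $F$ from $G[S]$ by adding a pendant vertex for each boundary edge. Let $L$ be the set of these vertices and $Z\subseteq L$ the requested ones.

If $(A,B)$ is a separation of $F$ of order $y$, at most $3y$ edges join $S\setminus B$ to $S\cap B$. So one of these two sets has at most $3\ell y$ boundary edges. Consequently,

$$A\text{ or }B\text{ contains at most }7\ell y\text{ vertices of }L.\tag{1}$$

Choose $(A,B)$ of minimum order subject to $Z\subseteq A$ and $|A\cap L|<d/2$, and put $Y=A\cap B$. The separation $(Z,V(F))$ qualifies and $F$ is connected, so $1\le|Y|\le2t$. By (1), $|A\cap L|\le14\ell t$.

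We apply (T2) to $F[B]$, $L\cap B$ and $Y$. A separation $(A',B')$ of $F[B]$ gives the separation $(A\cup A',B')$ of $F$, whose order is larger by at most $2t$. By (1) and $d>d_0$, the required small sides exist. If $Y\subseteq A'$, the two orders are equal. If moreover $A'$ is small, then $A\cup A'$ has fewer than $d/2$ vertices of $L$, so the order is at least $|Y|$. Hence $F[B]$ has a grid model rooted at $Y$.

The part defining a group, together with its pendant vertices, is connected and has more than $14\ell t$ vertices of $L$. It is therefore not contained in $A$. From each $z\in Z$, follow a path in its part until it first reaches $Y$. These paths lie in $A$, and two of them can meet only if they belong to the same request. In that case they join its pair.

Use rows $2,\dots,g$ of the model as the new grid. Add each remaining path, together with the root branch set it reaches, to the branch set just below that root. Discard the rest of the first row, the last column and the pendant vertices. □

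### 5.3. Cells and districts

We define a capacitated graph $J$ whose nodes are the groups. The *weight* $w(x)$ of a group is its number of edges. Each edge between clusters joins its two groups, with capacity $1$. Two groups $x,y$ of a site of degree $d$ are joined with capacity $4w(x)w(y)/d$. Thus $w(x)\le4c/t$, and the total capacity at $x$ is at most $5w(x)$.

Write $e(X,Y)$ for the capacity between two node sets, and $\mathrm{cap}(Y)=e(Y,\bar Y)$. Assign the terminals of each cluster to its groups, at most $w(x)$ to the group $x$. Let $\tau(Y)$ count the terminals assigned to $Y$. Then

$$\mathrm{cap}(Y)\ge\tfrac12\min(w(Y),w(\bar Y),c),\qquad \mathrm{cap}(Y)\ge\min(\tau(Y),\tau(\bar Y)).\tag{2}$$

To see this, move every cluster to the side that holds at least half of its weight, and let $u$ be the weight moved. Edges within sites contribute at least $2u$ to $\mathrm{cap}(Y)$. The move changes the number of other cut edges, the weight of a side and its number of terminals by at most $u$ each. Now Lemma 15(*i*) and (T1) give (2).

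**Lemma 17.** *The nodes of $J$ can be partitioned into connected* cells *of weight at most $\Gamma=\ell^3c/t$, and the cells into* districts *of weight at least $c/16$, as follows. Each district has its own site, its* center*, and every cell of the district contains a group of the center.*

**Proof.** A *hub* is a site together with disjoint connected node sets, its *arms*. Each arm contains a group of the site and has weight at most $\ell c/t$. Together the arms have weight at least $c/16$ and contain more than half of the weight of the site.

Take a maximal family of hubs with disjoint arms. Their sites are distinct. Let $U$ be the set of nodes outside all arms. We claim that

$$\mathrm{cap}(X)\ge w(X)/4\quad\text{for all }X\subseteq U.\tag{3}$$

Otherwise, let $X$ be an inclusionwise minimal counterexample. For nonempty $Y\subseteq X$, comparing $X$ with $X\setminus Y$ gives

$$e(Y,X\setminus Y)>e(Y,\bar X)-w(Y)/4.\tag{4}$$

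Together with (2), this yields

$$e(Y,X\setminus Y)\ge w(Y)/8\quad\text{whenever }w(Y)\le c.\tag{5}$$

Let $S$ be a cluster of largest degree $d$ among those with a group in $X$. By (5) and Lemma 15(*iii*), $d\ge d_1$. So $S$ is a site, and all nodes of $X$ have weight at most $4d/t$.

Let $P$ be the set of groups of $S$ in $X$. We have $e(P,X\setminus P)\le w(P)$. If $w(P)\le d/2$, then $e(P,\bar X)\ge2w(P)$, contrary to (4). Thus $w(P)>d/2$.

In $J[X]$, multiply the capacities by $c/d\ge1$. Let each node $x$ supply up to $w(x)$, and let the nodes of $P$ be sinks. A cut with sink side $Y\supseteq P$ has value
$$w(Y)+(c/d)\,e(Y,X\setminus Y)\ge c/16,$$
by (5) if $w(Y)\le c$ and trivially otherwise. So there is a flow of value at least $c/16$. Its loads are at most $(1+5c/d)\,4d/t\le24c/t$.

By (T4), its supplies are covered by disjoint connected sets, one for each node of $P$, with supply at most $24(1+\ln t)c/t$ each. In each set, choose a minimal connected subset that contains the sink and whose weight is at least the supply of the whole set. Its weight exceeds that supply by at most $4c/t$, and so is at most $\ell c/t$. These subsets are the arms of a new hub. This contradiction proves (3). In particular, at least one hub exists.

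Contract each arm to a sink, and give each $x\in U$ supply $w(x)$. By (3), all supplies can be routed once capacities are multiplied by $4$. The loads are at most $21\ell c/t$. By (T4), the arms extend to connected cells of weight $O(\ell^2c/t)\le\Gamma$ that cover $J$. The cells of one hub form a district. □

### 5.4. Routing

Put $q=\ell^3$.

**Lemma 18.** *One can mark an even number $M\ge k/\ell^{O(1)}$ of districts and color the cells with $q$ colors so that the following holds. For every color and every bisection of the marked districts, there are $M/2$ disjoint paths in $J$, inside cells of that color, that match the centers of one half to those of the other.*

**Proof.** Put $\eta=1/(20\Gamma q^2)$. Color the cells independently and uniformly. Mark each district containing a terminal independently with probability $\eta/6$.

Let $X$ be a nonempty proper set of districts. Every cell has capacity at most $5\Gamma$. So a maximal matching of adjacent cells across this cut has at least $\mathrm{cap}(X)/(10\Gamma)$ pairs. By (2), one side of the cut has at most $\mathrm{cap}(X)$ terminals. By Chernoff bounds, except with probability $(q+1)e^{-\eta\,\mathrm{cap}(X)/4}$,

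- each color has a matching of at least $\eta\,\mathrm{cap}(X)$ pairs of its cells across the cut;
- one side of the cut has at most $\eta\,\mathrm{cap}(X)$ marked districts.

By (2), $\mathrm{cap}(X)\ge c/32$, so $\eta\,\mathrm{cap}(X)\ge\ell^3/640$. By (T5) and a union bound, both statements hold for all cuts with probability $1-o(1)$.

A district has at most $t$ cells, and hence at most $t\Gamma$ terminals. So with probability $1-o(1)$, at least $\eta|T|/(12t\Gamma)=k/\ell^{O(1)}$ districts are marked. Fix an outcome with all these properties. If the number of marks is odd, remove one.

Now fix a color and a bisection $(\mathcal A,\mathcal B)$. In the adjacency graph of the cells of that color, add a vertex for each marked district, adjacent to its cells. The vertices belonging to one district form a clique, because its cells all contain groups of its center.

Suppose that deleting $i$ added vertices and $j$ cells separates the added vertices of $\mathcal A$ from those of $\mathcal B$, where $i<M/2$. Let $X$ be the set of districts having a vertex that is still reachable from an added vertex of $\mathcal A$. Both $X$ and its complement contain at least $M/2-i$ marked districts. So there is a matching of at least $M/2-i$ pairs of our color across this cut. Each pair contains a deleted cell, whence $i+j\ge M/2$.

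Menger's theorem gives $M/2$ disjoint paths. Since cells are connected, they yield the required paths in $J$. □

**Proof of Theorem 11.** Partition the edges of $H$ into $2\Delta-1$ matchings. For each of them, apply (T6) to the marked districts. Answer every bisection by Lemma 18, using a new color each time. There are enough colors.

We obtain expanders $W_1,\dots,W_{2\Delta-1}$ of degree at most $q$. All their edges are represented by mutually disjoint paths in $J$, which we call *wires*.

Place the vertices of $H$ independently and uniformly at marked districts. Route each edge of the $i$th matching along a random path in $W_i$, as in (T6). Two vertices coincide with probability $1/M$. Two edges of the same matching have independent routes, and these share a wire with probability
$$O\big(qM(\ell/M)^2\big)=O(\ell^5/M).$$
Each of these bad events depends on $O(\Delta^2|V(H)|)$ others. If $|V(H)|\le M/\ell^6$, the Lovász Local Lemma gives an outcome with no bad event. This condition determines $C$.

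Each wire that is used gives a walk in the cluster graph between two distinct centers. Shorten it to a path. A cluster that is not a site meets at most one wire, which we lead through it. At a site, the wires give requests that use different groups, and we apply Lemma 16.

Every edge of $H$ is now a sequence of paths in $G$ between the top rows of disjoint grids. All these paths are disjoint, and each grid receives at most $2t$ ends. Two ends are *partners* if they are consecutive on the route of an edge of $H$. The ends without partners belong to the vertex of $H$ placed at that site.

Inside each grid, spread the ends apart and lead them downward. By $O(t^2)$ exchanges of neighbors, make partners adjacent and the other ends consecutive. Perform each exchange through its own $h\times h$ subgrid, in a separate band of $O(h)$ rows. Then join the partners, and attach the other ends, if any, to one more $h\times h$ subgrid.

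This takes $O(t^2h)$ rows and $O(th)$ columns, which fits because $g=t^3$. The exchanges are the crossings of a drawing $D$ of $H$, and we have constructed a model of $D[h]$. □
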